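# How Many Trajectories Does the Leitmann-Stalford Method Need when the Hamiltonian Is Not Concave?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feichtinger, Novak and Veliov showed that one trajectory suffices to verify optimality in a discounted problem with dissipative dynamics, provided that the Hamiltonian is not too convex in the state. We determine what remains of this result for stronger convexity. Our problems have $m$ controls that range over a ball, enter the dynamics additively and have quadratic cost. The payoff may depend on time, and the state dimension is arbitrary.

Let $r$ be the discount rate, and let the excess convexity be measured by a frequency $\omega$. We compute exactly the worst-case accuracy that can be certified from one trajectory; it is of order $e^{-\pi r/\omega}$ for small $\omega$. Our main result concerns time-invariant linear dynamics with diagonal depreciation. The worst-case number of trajectories along which the payoff must be inspected to certify $\varepsilon$-optimality is
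$$\exp\Big((1+o(1))\,\frac{m\omega}{4\pi r}\,\ln^2\frac1\varepsilon\Big).$$
The exponent keeps the order $\ln^2(1/\varepsilon)$ for nonlinear dynamics with uniformly bounded Jacobian and a time-dependent input matrix. A vintage capital model attains this order even under a two-sided bound on the curvature of the payoff.

**Keywords:** optimal control, sufficient optimality conditions, non-concave Hamiltonian, lower bounds, vintage capital

## 1 Introduction

The classical way to show that a Pontryagin extremal is optimal is to check the concavity conditions of Mangasarian [1] or Arrow [2]. Leitmann and Stalford [3] replaced concavity by a direct comparison of Hamiltonians. Feichtinger, Novak and Veliov [4] observed that the integral form of this comparison can be verified for dissipative systems even if the Hamiltonian is convex in the state.

Let $\alpha$ be the modulus of concavity of the Hamiltonian in the control, $\beta$ a bound on its convexity in the state, $L$ the Lipschitz constant of the dynamics in the control, and $\delta$ the rate of dissipation. The condition of [4] is
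$$\rho:=\beta L^2/\alpha\le 2r\delta .$$
The right-hand side can be raised to $(\delta+r/2)^2$ by a convolution estimate. This is the frequency condition of linear-quadratic theory [5], and we claim no novelty for it. For other sufficient conditions that relax concavity see Zeidan [6] and Belyakov [7].

For larger $\rho$ an extremal need not be optimal. Since Skiba [8], the usual remedy in economics has been to compute several candidates and compare them. This suggests extending the theorem of [4] by allowing several trial trajectories, each with its own adjoint function, and a tolerance $\varepsilon$. We find how far such an extension can go. The answer is governed by
$$\omega=\sqrt{\rho-(\delta+r/2)^2}.$$
One trajectory suffices precisely down to an explicit tolerance, which is exponentially small in $1/\omega$. As $\varepsilon\to0$, the worst-case number of trajectories grows faster than every power of $1/\varepsilon$, however small $\omega>0$ is. This lower bound applies to any method that knows the dynamics and $\beta$ but sees the payoff only locally along trajectories. For linear accumulation dynamics we match it, including the constant in the exponent, by applying the estimate of [4] on suitable convex sets of controls.

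Several ingredients have a history. The spiral extremal in Section 3 is of the kind studied by Krugman [9] and Fukao and Benabou [10]. The quadratic correction used there is a device from global optimization [11]. Hiding a small bump from an observer is the standard method for lower bounds [12]. Vavasis [13] subdivided only the directions of wrong curvature in a quadratic program, and our count resembles the entropy computations of Kolmogorov and Tikhomirov [14].

The closest complexity results known to us are the dimension-free upper bounds of Houska and Chachuat [15] in Hilbert space, and the query bounds for discounted problems in discrete time in [16, 17]. In particular, the analysis in [16] leads to budgets $\exp(O(\ln^2(1/\varepsilon)))$ under Lipschitz assumptions. There the number of decisions per unit of time is part of the model. In our setting it is determined by the Hamiltonian and equals $m\omega/\pi$.

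Section 2 defines the certificates that we count. Section 3 treats a single trajectory, Section 4 contains the main theorem, and Section 5 presents the vintage capital model.

## 2 Sufficient conditions that use several trajectories

Fix positive numbers $r,\delta,\alpha,\beta,L,R$ and an integer $m\ge1$. We study the problem
$$\max\; J(u)=\int_0^\infty e^{-rt}\big[F(t,x(t))-\alpha|u(t)|^2\big]\,dt \tag{1}$$
subject to
$$\dot x=f(t,x)+B(t)u,\qquad x(0)=0,\qquad |u(t)|\le R. \tag{2}$$
Here $u\in\mathbf R^m$ and $x\in\mathbf R^n$, with $n$ arbitrary. We write $\mathcal U$ for the set of measurable controls satisfying the constraint and $x[u]$ for the trajectory. For functions of time, $\|w\|^2=\int_0^\infty e^{-rt}|w|^2dt$. We also put
$$a=\delta+r/2,\qquad b=\delta+r,\qquad \ell=\ln(1/\varepsilon).$$
Constants in $O(\cdot)$ do not depend on $n$ or on the particular problem.

**(A1)** The functions $f,F,B$ are measurable in $t$, and $f,F$ are continuously differentiable in $x$. The functions $f,f_x,F,F_x$ are bounded on $[0,\infty)\times X$ for each bounded $X$. The operator norm of $B(t)$ is at most $L$, and $\langle f_x(t,x)v,v\rangle\le-\delta|v|^2$ for all $t,x,v$.

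Under (A1) the trajectories of a given problem and their velocities are uniformly bounded. As in [4],
$$|x[u](t)-x[u^*](t)|\le L\int_0^te^{-\delta(t-s)}|u(s)-u^*(s)|\,ds. \tag{3}$$
Let $H=F-\alpha|u|^2+\langle\lambda,f+Bu\rangle$. Along each trajectory the equation $\dot\lambda=r\lambda-H_x$ has exactly one bounded solution, which we call the adjoint function. A control is an *extremal* if it maximizes $H$ pointwise with this $\lambda$.

**(A2)** For the adjoint function $\lambda$ of each admissible control, $H(t,x,u,\lambda(t))-\beta|x|^2$ is concave in $x$ for a.e. $t$.

For linear dynamics, (A2) says that $F-\beta|x|^2$ is concave. Both assumptions are in force throughout. Under them every extremal satisfies conditions (3)–(6) of [4, Theorem 2], so all our examples belong to the setting of that paper.

Let $u^*,u\in\mathcal U$ have trajectories $x^*,x$, let $\lambda$ be the adjoint function of $u^*$, and put $w=u-u^*$. Integration by parts gives
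$$\begin{aligned}J(u)-J(u^*)={}&J'(u^*)w-\alpha\|w\|^2\\&+\int_0^\infty e^{-rt}\big[H(x,u^*,\lambda)-H(x^*,u^*,\lambda)-\langle H_x(x^*,\lambda),x-x^*\rangle\big]dt,\end{aligned}$$
where $J'(u^*)w=\int_0^\infty e^{-rt}\langle B^\top\lambda-2\alpha u^*,w\rangle\,dt$. By (3) and dominated convergence, $J'(u^*)w$ is the directional derivative of $J$. By (A2),
$$J(u)\le J(u^*)+J'(u^*)w+q(u,u^*),\qquad q(u,u^*):=\beta\|x-x^*\|^2-\alpha\|w\|^2. \tag{4}$$
This is the estimate on which [4] is based.

The set $\mathcal U$ is weakly compact. By Gronwall's inequality, weak convergence of controls implies locally uniform convergence of trajectories. Hence $J$ is weakly upper semicontinuous and has a maximizer on each nonempty closed convex subset of $\mathcal U$.

**Definition.** Controls $u_1,\dots,u_N\in\mathcal U$ form an *$\varepsilon$-certificate* if
$$\max_{\mathcal U}\tilde J\le\max_jJ(u_j)+\varepsilon$$
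for every payoff $\tilde F$ that satisfies (A1), (A2) with the same dynamics and has $\tilde F=F$, $\tilde F_x=F_x$ along all the trajectories $x[u_j]$. Here $\tilde J$ is the functional (1) for $\tilde F$.

Thus the data along a certificate prove that its best member is $\varepsilon$-optimal. In this language, [4] shows that each extremal is a $0$-certificate if $\rho\le2r\delta$.

We call $u,u'$ *$\varepsilon$-separated* if $J<\min\{J(u),J(u')\}-\varepsilon$ somewhere on the segment joining them.

**Lemma 1** *Let $\mathcal U$ be covered by $N$ closed convex subsets, and let $q(u,u')\le\varepsilon$ whenever $u,u'$ lie in the same subset. Then there is an $\varepsilon$-certificate with at most $N$ elements, and there are at most $N$ pairwise $\varepsilon$-separated controls.*

**Proof.** Let $u_j$ maximize $J$ on the $j$-th nonempty subset. Then $J'(u_j)(u-u_j)\le0$ on that subset. Replacing $F$ by $\tilde F$ does not change $J(u_j)$, $J'(u_j)$ or $q$. So (4) gives $\tilde J\le J(u_j)+\varepsilon$ there.

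Now let $u,u'$ lie in one subset and let $u^*=(1-\theta)u+\theta u'$. Apply (4) to $u$ and to $u'$, and add the results with weights $1-\theta$ and $\theta$. The linear terms cancel, and $\min\{J(u),J(u')\}\le J(u^*)+\varepsilon$. Q.E.D.

For lower bounds we use an *$\varepsilon$-hidden family of size $M$*. It consists of payoffs $F_0,F_1,\dots,F_M$ for the same dynamics, with functionals $J_0,\dots,J_M$, and closed sets $S_1,\dots,S_M$ in the $(t,x)$-space, such that:

- $F_\nu=F_0$ outside $S_\nu$;
- the graph of each admissible trajectory meets at most one $S_\nu$;
- $\max J_0\le\varepsilon$, and $\max J_\nu>2\varepsilon$ for $\nu\ge1$.

**Lemma 2** *For such a family, each $\varepsilon$-certificate for $F_0$ has at least $M$ elements.*

*Moreover, suppose that a procedure selects $N$ admissible trajectories adaptively, possibly at random, learns the germ of the payoff along each graph, and returns a control. Then for some $F_\nu$ its output is $\varepsilon$-optimal with probability at most $(N+1)/M$.*

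**Proof.** Fewer than $M$ trajectories miss some $S_\nu$, and then $\tilde F=F_\nu$ violates the definition of a certificate.

For the second claim, fix the random choices and run the procedure on $F_0$. The selected trajectories and the output meet at most $N+1$ of the sets. For every other $\nu$ the run on $F_\nu$ is identical, and its output has $J_\nu=J_0\le\varepsilon<\max J_\nu-\varepsilon$. Averaging over $\nu$ and the random choices gives the claim. Q.E.D.

## 3 The accuracy attainable with one trajectory

For $\rho>a^2$ put $\theta_1=\arctan(\omega/a)$ and $\theta_2=\arctan(2\omega/r)$. Define
$$\Lambda=\frac{\alpha R^2}{r}\cdot\begin{cases}0,&\rho\le a^2,\\[1mm] \dfrac{\rho-\delta b}{b^2}\exp\Big(-\dfrac r\omega(\pi-2\theta_1-\theta_2)\Big),&a^2<\rho<2ab,\\[3mm] \dfrac{\rho}{ab}-1,&\rho\ge2ab.\end{cases}$$

**Theorem 1** *Under (A1), (A2) the following hold.*

*(i) Every problem has a $\Lambda$-certificate with one element. There is a problem that has no one-element $\varepsilon$-certificate for any $0\le\varepsilon<\Lambda$.*

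*(ii) Every extremal is $4\Lambda$-optimal, and the loss $4\Lambda$ occurs in some problem.*

As $\omega\to0$ we have $\ln\Lambda=-\pi r/\omega+O(1)$, so sufficiency is lost very gradually. For example, let $r=\delta$. The condition of [4] is $\rho\le2r^2$, and $\Lambda=0$ up to $\rho=2.25r^2$. The ratio $r\Lambda/(\alpha R^2)$ is about $3\cdot10^{-7}$ at $\rho=2.29r^2$ and about $4\cdot10^{-3}$ at $\rho=2.5r^2$.

**Proof of Theorem 1.** We first construct a bounded function $\mu\ge0$ such that
$$q(u,u^*)\le\alpha\int_0^\infty e^{-rt}\mu\,|u-u^*|^2dt,\qquad \alpha R^2\int_0^\infty e^{-rt}\mu\,dt=\Lambda. \tag{5}$$
By (3) and Young's inequality, $\|x-x^*\|\le(L/a)\|u-u^*\|$. So $\mu=0$ works if $\rho\le a^2$.

For $\rho>a^2$ we find a bounded solution, with $p>0$, of
$$\dot{\bar y}=-\delta\bar y+\bar w,\quad\bar y(0)=0,\qquad \dot p=bp-\rho\bar y,\qquad \bar w=\min\{1,p\}. \tag{6}$$
Suppose first that $\rho<2ab$. Then $y_0=2a/\rho-1/b$ is positive, and
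$$\zeta:=1-(a-i\omega)y_0=\frac{(a-i\omega)(-r/2+i\omega)}{b(a+i\omega)}$$
lies in the upper half-plane. Its argument is therefore $\pi-2\theta_1-\theta_2=:\omega T_0\in(0,\pi)$. With $A=|\zeta|e^{-rT_0/2}$, set on $[0,T_0]$
$$\bar y=\frac A\omega e^{rt/2}\sin\omega t,\qquad p=Ae^{rt/2}\Big(\cos\omega t+\frac a\omega\sin\omega t\Big).$$
Since $p-(a-i\omega)\bar y=Ae^{(r/2+i\omega)t}$, we have $\bar y(T_0)=y_0$ and $p(T_0)=1$. The derivative $\dot p$ has the sign of $\sin(\omega t+\theta_1+\theta_2)$, which is positive on $[0,T_0]$. Thus $0<p\le1$ there, and substitution verifies (6).

If $\rho\ge2ab$, put $T_0=0$. In both cases continue for $t\ge T_0$ with
$$\bar w=1,\qquad p=\frac{\rho}{2a}\Big(\bar y+\frac1b\Big).$$
Then $\bar y$ increases to $1/\delta$, $p\ge1$, and (6) holds again.

Put $\mu=p/\bar w-1=(p-1)^+$. For $\rho<2ab$ and $t\ge T_0$ this equals $(\rho/(\delta b)-1)(1-e^{-\delta(t-T_0)})$. For $\rho\ge2ab$ we have $\int_0^\infty e^{-rt}\bar y\,dt=1/(rb)$. In either case integration gives the equality in (5).

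By (3) and the Cauchy-Schwarz inequality,
$$|x(t)-x^*(t)|^2\le L^2\,\bar y(t)\int_0^te^{-\delta(t-s)}\frac{|u(s)-u^*(s)|^2}{\bar w(s)}\,ds .$$
Multiply by $\beta e^{-rt}$ and integrate. Since $p$ is bounded, $p(s)=\rho\int_s^\infty e^{-b(t-s)}\bar y(t)\,dt$, and Fubini's theorem gives the inequality in (5). It is an equality if $n=m$, $\dot x=-\delta x+Lu$, and $u-u^*$ is $\bar w$ times a constant vector.

To prove (i), let $u_1$ maximize
$$J_\mu(u)=J(u)+\alpha\int_0^\infty e^{-rt}\mu\,(R^2-|u|^2)\,dt .$$
Let $\tilde F$ agree with $F$ to first order along $x[u_1]$, and define $\tilde J_\mu$ in the same way. By (4) and (5),
$$\tilde J(u)\le\tilde J_\mu(u)\le J_\mu(u_1)+J_\mu'(u_1)(u-u_1)\le J_\mu(u_1)\le J(u_1)+\Lambda .$$
The bound in (ii) follows from (4), (5) and $|u-u^*|\le2R$.

For sharpness we may assume $\rho>a^2$. Take $\dot x=-\delta x+Lu$ and a unit vector $\mathbf e$. In (i), let $F=0$. Given any $u_1$, we have $J(u_1)\le0$, and we may choose $\tilde F=\beta|x-x[u_1](t)|^2$. The mean of the two values $\tilde J(\pm R\bar w\mathbf e)$ is at least $q(R\bar w\mathbf e,0)=\Lambda$.

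In (ii), let $u^*\equiv-R\mathbf e$, $\lambda=2\alpha u^*/L$ and $F=\beta|x-x^*(t)|^2+b\langle\lambda,x\rangle$. Then $\lambda$ is the adjoint function, $J'(u^*)=0$, and (4) is an equality. The admissible control $u^*+2R\bar w\mathbf e$ gains $4\Lambda$. Q.E.D.

## 4 Counting the trajectories needed for a given accuracy

Let $\mathcal L$ be the class of problems with dynamics
$$\dot x=-Dx+Bu,\qquad D=\operatorname{diag}(\delta_1,\dots,\delta_n),\quad\delta_i\ge\delta,$$
where $D$ and $B$ are constant. These describe any number of stocks fed by $m$ kinds of investment.

Let $N(\varepsilon)$ be the least number such that each problem in $\mathcal L$ has an $\varepsilon$-certificate with at most $N(\varepsilon)$ elements. Let $N_{\rm loc}(\varepsilon)$ be the largest number of pairwise $\varepsilon$-separated local maximizers, in the norm $\|\cdot\|$, that a problem in $\mathcal L$ can have.

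**Theorem 2** *Let $\rho>a^2$. As $\varepsilon\to0$, both $\ln N(\varepsilon)$ and $\ln N_{\rm loc}(\varepsilon)$ equal*
$$\frac{m\omega}{4\pi r}\,\ell^2+O(\ell\ln\ell). \tag{7}$$
*Moreover, $\mathcal L$ contains an $\varepsilon$-hidden family with $n=O(\ell)$ whose size has logarithm (7).*

Only the constant in the upper bound depends on the special form of the dynamics.

**Theorem 3** *Fix $\sigma\ge0$. There is a constant $C$, independent of $n$, with the following property for all sufficiently small $\varepsilon$. Each problem satisfying (A1), (A2) in which the operator norm of $f_x+\delta I$ is at most $\sigma$ has an $\varepsilon$-certificate with at most $\exp(C\ell^2)$ elements.*

The constant in (7) can be read as follows. After multiplication by $e^{-rt/2}$, only deviations with frequency below $\omega$ can make $q$ positive. Such deviations have $m\omega/\pi$ degrees of freedom per unit of time. One located at time $t\le\ell/r$ must be resolved into about $e^{(\ell-rt)/2}$ levels, and
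$$\frac{m\omega}\pi\int_0^{\ell/r}\frac{\ell-rt}2\,dt=\frac{m\omega}{4\pi r}\ell^2.$$
The difficulty in the lower bound is that a payoff depending only on the current state must make all these choices nearly equally good, and then reward just one of them. Note also that the upper bounds count the members of a certificate, not the cost of computing them.

We need two auxiliary facts. First, if $\dot\chi=\gamma^2+\chi^2$ on $[t_0,t_1]$ and $z$ is Lipschitz, then
$$\int_{t_0}^{t_1}(\gamma^2|z|^2-|\dot z|^2)\,dt=\big[\chi|z|^2\big]_{t_0}^{t_1}-\int_{t_0}^{t_1}|\dot z+\chi z|^2dt. \tag{8}$$
For a step $h$ write $I_k=[(k-1)h,kh)$. If $0<\gamma h<\pi$, apply (8) on each $I_k$ with $\chi=\gamma\tan(\gamma(t-kh+h/2))$. For square integrable $z,\dot z$ with $z(0)=0$, summation gives
$$\int_0^\infty(\gamma^2|z|^2-|\dot z|^2)\,dt\le2\gamma\tan\frac{\gamma h}2\,\sum_{k\ge1}|z(kh)|^2. \tag{9}$$

**Lemma 3** *Suppose that $q(u,u')\le\Gamma\sum_{k\ge1}|Z_k(u-u')|^2$, where the $Z_k$ are continuous linear maps into $\mathbf R^d$ with $|Z_ku|\le Ye^{-rkh/2}$ on $\mathcal U$. Let $d,Y$ be fixed, let $\Gamma=O(\ell)$, and let $h$ stay in a compact subset of $(0,\infty)$. Then for small $\varepsilon$ there is a cover as in Lemma 1 with*
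$$\ln N\le\frac{d\,\ell^2}{4rh}+O(\ell\ln\ell).$$

**Proof.** Let $K=\lceil(\ell+3\ln\ell)/(rh)\rceil$. For $k\le K$, divide each side of the cube $[-Ye^{-rkh/2},Ye^{-rkh/2}]^d$ into $\lceil e^{r(K-k)h/2}\rceil$ equal parts. A member of the cover is obtained by prescribing one closed small cube for each of $Z_1u,\dots,Z_Ku$. Then $\ln N\le dK\ln2+drhK^2/4$. Within one member,
$$q\le4\Gamma Y^2\Big(dK+\frac1{rh}\Big)e^{-rKh}=O(\varepsilon/\ell),$$
where the term $1/(rh)$ accounts for $k>K$. Q.E.D.

**Proof of Theorem 2.**

*Step 1: the upper bound.* Let $y[w]$ solve $\dot y=-\delta y+w$, $y(0)=0$, in $\mathbf R^m$. For real $s$, the matrix $((r/2+is)I+D)^{-1}B$ has norm at most $L/|a+is|$. Hence for $w=u-u'$, Plancherel's theorem gives $\|x[u]-x[u']\|\le L\|y[w]\|$.

Put $z=e^{-rt/2}y[w]$. Then
$$\|w\|^2=\int_0^\infty|\dot z+az|^2dt=\int_0^\infty(|\dot z|^2+a^2|z|^2)\,dt,$$
and therefore
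$$q(u,u')\le\alpha\int_0^\infty(\omega^2|z|^2-|\dot z|^2)\,dt .$$
Use (9) with $\gamma=\omega$ and $h=(1-1/\ell)\pi/\omega$. Lemma 3 applies with $Z_kw=z(kh)$, $d=m$, $Y=R/\delta$ and $\Gamma=2\alpha\omega\cot(\pi/(2\ell))$. Lemma 1 now gives both upper bounds.

*Step 2: the dynamics of the example.* For large $\ell$ define $h,K,T$ anew by
$$\pi^2/h^2=\omega^2-2\rho/\ell,\qquad K=\lfloor\ell/(rh)\rfloor,\qquad T=Kh .$$
The state consists of $x^0,\dots,x^K\in\mathbf R^m$, with
$$\dot x^0=-\delta x^0+L\sqrt{1-1/\ell}\;u,\qquad \dot x^i=-(\delta+i)x^i+\frac{L}{\sqrt{K\ell}}\,u\quad(1\le i\le K).$$
The input matrix has norm $L$, and $n=m(K+1)=O(\ell)$. In the linear coordinates
$$y=\frac{x^0}{L\sqrt{1-1/\ell}},\qquad \xi^i=\frac1i\Big(y-\frac{\sqrt{K\ell}}{L}x^i\Big)$$
the system becomes
$$\dot y=-\delta y+u,\qquad\dot\xi^i=-(\delta+i)\xi^i+y. \tag{10}$$

Let $\phi_k(t)=e^{rt/2}\sin(\pi(t-(k-1)h)/h)$ on $I_k$, and $\phi_k=0$ elsewhere. For $c=(c_1,\dots,c_K)\in(\mathbf R^m)^K$ put $y_c=\sum_kc_k\phi_k$ and $u_c=\dot y_c+\delta y_c$. Since $a^2+\pi^2/h^2\le\rho$, the control $u_c$ is admissible whenever
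$$|c_k|\le R\rho^{-1/2}e^{-rkh/2},\qquad k=1,\dots,K. \tag{11}$$
Along its trajectory,
$$\int_0^Te^{-rt}\big(\beta|x^0|^2-\alpha|u_c|^2\big)dt=\frac{\alpha h}2\Big(\rho-\frac\rho\ell-a^2-\frac{\pi^2}{h^2}\Big)|c|^2=\kappa|c|^2, \tag{12}$$
where $\kappa=\alpha\rho h/(2\ell)$.

*Step 3: the state records the past.* Let $V(t)$ be the subspace $\{x[u_c](t):c\in\mathbf R^{mK}\}$, where $c$ is unrestricted. We claim:

(a) there is a linear map $G$ with $Gx[u_c](T)=c$ for all $c$;

(b) if $u\in\mathcal U$ and $x[u](t)\in V(t)$ for a.e. $t\le T$, then $u=u_c$ on $[0,T]$ for some $c$.

For $(k-1)h<t\le kh$ consider the $K\times k$ matrix
$$\Xi_{ij}(t)=\int_0^te^{-(\delta+i)(t-s)}\phi_j(s)\,ds .$$
We show that it has full column rank. Suppose that $\Xi(t)v=0$ and put $\psi=\sum_jv_j\phi_j$. Then
$$\int_0^te^{(\delta+1)s}P(e^s)\psi(s)\,ds=0$$
for all polynomials $P$ of degree less than $K$. The function $\psi$ does not change sign within any $I_j$. So we can choose $P\ne0$, with simple zeros at some of $e^h,\dots,e^{(k-1)h}$ and no others, such that $P(e^s)\psi(s)\ge0$ on $[0,t]$. This forces $\psi=0$ there, and hence $v=0$.

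Let $\Xi$ act separately on each of the $m$ components. Along $u_c$ we have $\xi(T)=\Xi(T)c$, so $Gx=\Xi(T)^{-1}\xi$ satisfies (a).

Under the hypothesis of (b), continuity gives
$$\xi(t)=\Xi(t)c(t),\qquad y(t)=\phi_k(t)c_k(t)$$
throughout the interior of $I_k$. Here $c(t)=(\Xi^\top\Xi)^{-1}\Xi^\top\xi(t)$ is continuously differentiable. Differentiate the first relation, using (10), the second relation, and $\dot\Xi_{ij}=-(\delta+i)\Xi_{ij}+\phi_j$. The result is $\Xi\dot c=0$. Thus $y$ is $\phi_k$ times a constant vector on each $I_k$, which proves (b).

*Step 4: the payoff $F_0$.* Put $\eta=4\sqrt{\varepsilon/\kappa}$. Trajectories and velocities are uniformly bounded, so we can choose $\tau>0$ such that
$$|Gx(t)-Gx(T)|\le\eta/4,\qquad\kappa\,\big||Gx(t)|^2-|Gx(T)|^2\big|\le\varepsilon/2 \tag{13}$$
for all admissible trajectories and all $t\in W:=[T,T+\tau]$.

Let $\Pi(t)$ be the orthogonal projector onto $V(t)^\perp$. It is continuous inside each $I_k$. For $\Theta>0$ define
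$$F_0(t,x)=\begin{cases}\beta|x^0|^2-\Theta|\Pi(t)x|^2,&t<T,\\ -\kappa\tau^{-1}e^{rt}|Gx|^2,&t\in W,\\ 0,&t>T+\tau.\end{cases}$$
This payoff satisfies (A1), (A2) for every $\Theta$. By (12), (13) and (a), an admissible control that equals some $u_c$ on $[0,T]$ has $J_0\le\varepsilon/2$. Likewise, $J_0(u_c)\ge-\varepsilon/2$ under (11).

The sets $\{u\in\mathcal U:J_0(u)\ge\varepsilon\}$ are weakly compact and decrease as $\Theta$ grows. A control belonging to all of them would have $\Pi(t)x(t)=0$ a.e. on $[0,T]$. By (b) it would have $J_0\le\varepsilon/2$, a contradiction. So one of these sets is empty, and we fix $\Theta$ with $\max J_0<\varepsilon$.

*Step 5: the hidden rewards.* Define
$$\vartheta_\eta(c)=\frac{\big((\eta^2-|c|^2)^+\big)^2}{4\eta^2}. \tag{14}$$
This function is continuously differentiable and vanishes for $|c|\ge\eta$. For $|c|<\eta$ its Hessian is $\eta^{-2}(2cc^\top-(\eta^2-|c|^2)I)$, which lies between $-I$ and $2I$.

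Let $c^1,\dots,c^M$ be the points of $3\eta\mathbf Z^{mK}$ that satisfy (11). Set
$$F_\nu=F_0+\mathbf 1_W(t)\,\kappa\tau^{-1}e^{rt}\vartheta_\eta(Gx-c^\nu),\qquad S_\nu=\{(t,x):t\in W,\ |Gx-c^\nu|\le\eta\}.$$
For $t\in W$ the function $F_\nu$ is concave in $x$, so (A2) holds. By (13), a trajectory meets at most one $S_\nu$. Since $\kappa\vartheta_\eta(0)=4\varepsilon$, (13) also gives
$$J_\nu(u_{c^\nu})\ge-\varepsilon/2+4\varepsilon(15/16)^2>2\varepsilon .$$
We have obtained an $\varepsilon$-hidden family.

An interval $[-s,s]$ contains at least $s/(3\eta)$ points of $3\eta\mathbf Z$. Inscribe a cube in each ball (11), and note that $\ln(1/\eta)=\ell/2+O(\ln\ell)$. Then
$$\ln M\ge m\sum_{k=1}^K\frac{\ell-rkh}2-O(\ell\ln\ell)=\frac{m\ell^2}{4rh}-O(\ell\ln\ell).$$
As $h=\pi/\omega+O(1/\ell)$, Lemma 2 and Step 1 give (7) for both $\ln M$ and $\ln N(\varepsilon)$.

*Step 6: local maximizers.* Add all $M$ rewards to $F_0$ at once. Their supports are disjoint, so (A2) still holds. Maximize the resulting functional on the closed convex set
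$$\{u\in\mathcal U:|Gx[u](T)-c^\nu|\le3\eta/2\}.$$
The maximum exceeds $2\varepsilon$. Where the defining inequality is an equality, (13) shows that no reward is collected, so the value is below $\varepsilon$. The maximizer therefore satisfies the inequality strictly and is a local maximizer on $\mathcal U$. A segment joining two such maximizers contains a point where equality holds. Hence they are $\varepsilon$-separated, and $N_{\rm loc}(\varepsilon)\ge M$. Q.E.D.

**Proof of Theorem 3.** Let $w=u-u'$ and $\Delta x=x[u]-x[u']$, and let $v$ solve $\dot v=-\delta v+B(t)w/L$, $v(0)=0$. We have $\Delta\dot x=\bar A\Delta x+Bw$, where $\bar A(t)$ is an average of values of $f_x$. The difference $E=\Delta x-Lv$ satisfies
$$\dot E=\bar AE+L(\bar A+\delta I)v.$$
Dissipativity and Young's inequality give $\|E\|\le\sigma L\|v\|/a$. With $\rho_1=\rho(1+\sigma/a)^2$ we obtain
$$q(u,u')\le\alpha(\rho_1\|v\|^2-\|w\|^2).$$

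Put $z=e^{-rt/2}v$, $\gamma=\sqrt{2\rho_1}$ and $h=\pi/(2\gamma)$. Then $\int_0^\infty|\dot z|^2dt\le\|w\|^2$, and $z(kh)=e^{-ah}z((k-1)h)+A_kw$, where
$$A_kw=\frac1L\int_{I_k}e^{-a(kh-t)}e^{-rt/2}B(t)w(t)\,dt .$$
Hence (9) yields
$$2\rho_1\|v\|^2-\|w\|^2\le C_1\sum_k|A_kw|^2,\qquad C_1=2\gamma(1-e^{-ah})^{-2}.$$
On the weighted space $L_2(I_k)$, the squares of the singular values of $A_k$ sum to at most $mh$. Let $d=\lceil C_1mh\rceil$. Let $Z_kw$ consist of the coordinates of $A_kw$ along the first $d$ left singular vectors, padded with zeros if necessary. Then
$$C_1|A_kw|^2\le C_1|Z_kw|^2+\int_{I_k}e^{-rt}|w|^2dt .$$
Combining these estimates gives $q\le\frac12\alpha C_1\sum_k|Z_kw|^2$. Since $|Z_ku|\le Rhe^{-r(k-1)h/2}$ on $\mathcal U$, Lemmas 3 and 1 complete the proof. Q.E.D.

## 5 An application to a vintage capital model

The example in Theorem 2 uses very large negative curvature of the payoff. This is permitted by (A2), as it is by the hypotheses of [4]. We now show that the order $\ell^2$ persists under a two-sided curvature bound if the input matrix may depend on time.

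A producer builds $K$ successive vintages of capital. Investment during the period $I_k$ goes to the vintage $x^k\in\mathbf R^m$, and only the current vintage earns a convex return:
$$\dot x^k=-\delta x^k+L\,\mathbf 1_{I_k}(t)\,u,\qquad F_0(t,x)=\beta\sum_{k=1}^K\mathbf 1_{I_k}(t)|x^k|^2. \tag{15}$$
States and controls may be read as deviations from a reference plan. Within each period, returns and costs have the quadratic form found in the producer's problem of [4]. Theorem 3 applies to these dynamics with $\sigma=0$.

**Theorem 4** *Let $\rho>a^2$, $h=(\pi-\theta_1)/\omega$ and $K=\lfloor\ell/(2bh)\rfloor$. For small $\varepsilon$, the payoff in (15) is the member $F_0$ of an $\varepsilon$-hidden family of size $M$ with*
$$\ln M\ge\frac{m\omega}{8(r+\delta)(\pi-\theta_1)}\,\ell^2-O(\ell).$$
*The gradient in $x$ of every payoff in the family is Lipschitz with constant $2\beta$.*

**Proof.** Let $T=Kh$. On $I_k$ put $z=e^{-rt/2}x^k/L$, which vanishes at the left endpoint. The contribution of this period to $J_0$ is
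$$\alpha\int_{I_k}(\omega^2|z|^2-|\dot z|^2)\,dt-\alpha a|z(kh)|^2.$$
Apply (8) with $\chi=-\omega\cot(\omega(t-(k-1)h))$. The choice of $h$ gives $\chi(kh)=a$. At the left endpoint $\chi|z|^2\to0$, because $z$ is Lipschitz. So the contribution equals $-\alpha\int_{I_k}|\dot z+\chi z|^2dt$, and $J_0\le0$ on $\mathcal U$.

The contribution vanishes for $z=c_k\sin(\omega(t-(k-1)h))$, and the corresponding control is admissible under (11). Extend it by zero after $T$. Since $\sin\omega h=\omega/\sqrt\rho$, every state $X=(X^1,\dots,X^K)$ with
$$|X^k|\le\frac{LR\omega}{\rho}\,e^{-\delta(T-kh)},\qquad k=1,\dots,K, \tag{16}$$
is reached at time $T$ by a control with $J_0=0$. After time $T$, the vector $e^{\delta(t-T)}x(t)$ is constant for every control.

Put $\eta^2=24a\varepsilon e^{rT}/\beta$, and let $X_1,\dots,X_M$ be the points of $3\eta\mathbf Z^{mK}$ satisfying (16). With the function (14), define
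$$F_\nu=F_0+\mathbf 1_{[T,\infty)}(t)\,\beta e^{-2\delta(t-T)}\,\vartheta_\eta\big(e^{\delta(t-T)}x-X_\nu\big),$$
$$S_\nu=\{(t,x):t\ge T,\ |e^{\delta(t-T)}x-X_\nu|\le\eta\}.$$
The bound on the gradients follows from the bounds on the Hessian of $\vartheta_\eta$, and it implies (A2). Each trajectory meets at most one $S_\nu$. The control above that reaches $X_\nu$ has
$$J_\nu=\frac{\beta\eta^2e^{-rT}}{4(r+2\delta)}=3\varepsilon.$$
Thus the family is $\varepsilon$-hidden. Counting as in Step 5 gives
$$\ln M\ge m\sum_{k=1}^K\Big(\frac{\ell-rT}2-\delta(T-kh)\Big)-O(\ell)=\frac m{2h}(\ell T-bT^2)-O(\ell).$$
Substituting $T=\ell/(2b)+O(1)$ proves the claim. Q.E.D.

In economic terms, $h$ is the length of an investment period at which increasing returns just cover adjustment costs. Such a length exists exactly when $\rho>a^2$. The producer is then indifferent among all the compositions of capital in (16). A small later premium for one of them changes the optimal plan, yet cannot be detected along plans leading to the other grid points.

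Our lower bounds use time-dependent payoffs and a number of stocks proportional to $\ln(1/\varepsilon)$. We have not determined the best constant for the wider class of Theorem 3, nor the growth of $N(\varepsilon)$ when the dynamics are time-invariant and the curvature is also bounded from both sides.
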